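# Optimal Trade-offs among Hessians, Primal Gradients and Dual Gradients for Nonconvex-Strongly Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Hessians, $x$-gradients and $y$-gradients are needed to find a second-order stationary point of a nonconvex-strongly concave minimax problem with condition number $\kappa$, $\rho$-Lipschitz Hessian and initial gap $\Delta$. Let $T=\kappa^{3/4}\rho^{1/2}\Delta\epsilon^{-3/2}$, which is the number of Hessians used by the best known methods. For every $k$ from $\kappa^{1/4}$ up to order $\epsilon^{-1/2}$, we give an algorithm that uses $\mathcal O(1+T/k)$ Hessians. Apart from a start-up cost, it uses $\tilde{\mathcal O}(T\sqrt k)$ $y$-gradients and $\tilde{\mathcal O}(T\min\{\theta,\sqrt\theta\})$ $x$-gradients, where $\theta=k/\sqrt\kappa$. We prove that no randomized algorithm with this Hessian budget can improve either gradient count by more than logarithmic factors, even by spending far more on the other. In particular, the number of Hessians can be made independent of $\kappa$, or of order $\epsilon^{-1}$. If a Hessian costs $\bar d$ gradients, the optimal total cost at high accuracy is $\tilde\Theta(\bar d^{1/3}T)$.

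## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}P(x),\qquad P(x):=\max_{y\in\mathbb R^m}f(x,y).\tag{1.1}$$
Here $f$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. It is $\mu$-strongly concave in $y$ and need not be convex in $x$. We write $\kappa=\ell/\mu$ and assume $P(x_0)-\inf P\le\Delta$.

Second-order algorithms for (1.1) consume three resources: Hessians $\nabla^2f$, primal gradients $\nabla_xf$ and dual gradients $\nabla_yf$. We denote the numbers of these queries by $N_H$, $N_x$ and $N_y$. A Hessian query also returns $f$ and $\nabla f$.

One family of algorithms applies cubic regularization [2,3] or trust regions [1,4] directly to $P$. The main theorem of Wang and Xu [1, Theorem 2.1] gives, for their GRTR algorithm,
$$N_H,\ N_x=\tilde{\mathcal O}(\kappa^{3/2}\rho^{1/2}\Delta\epsilon^{-3/2}),\qquad N_y=\tilde{\mathcal O}(\kappa^{2}\rho^{1/2}\Delta\epsilon^{-3/2}).$$
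A second family works with the Moreau envelope of $P$. Set
$$T=\kappa^{3/4}\rho^{1/2}\Delta\epsilon^{-3/2},\qquad \gamma=\kappa^{3/4}\sqrt{\rho\epsilon}.$$
For $\gamma\le\ell$, the ECRN method of Zhou et al. [5] finds an $(\epsilon,\mathcal O(\gamma))$-second-order stationary point with $\tilde{\mathcal O}(T)$ queries. Zhang et al. [6] obtain the same rate for first-order stationarity. Both papers show that $T$ is optimal when a Hessian costs the same as a gradient.

A Hessian is usually much more expensive than a gradient, and the case of separate costs is left open in [6]. The lazy Hessian method LMCN [7] does save Hessians, but its dependence on $\kappa$ is that of the first family.

### 1.1 Contributions

We propose a lazy envelope Levenberg-Marquardt (LELM) algorithm with an integer parameter $1\le k\le\ell/\gamma$. It finds an $(\epsilon,\gamma)$-second-order stationary point with high probability. For $k\ge\kappa^{1/4}$, apart from $\tilde{\mathcal O}(\sqrt\kappa)$ initial gradients, it uses
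$$N_H=\mathcal O\Big(1+\frac Tk\Big),\qquad N_x=\tilde{\mathcal O}\big(T\min\{\theta,\sqrt\theta\}\big),\qquad N_y=\tilde{\mathcal O}(T\sqrt k),\tag{1.2}$$
where $\theta:=k/\sqrt\kappa$ (Theorem 2.1). The choice $k\approx\kappa^{3/4}$ improves all three counts of [1] and removes $\kappa$ from the number of Hessians.

We then prove that both gradient counts in (1.2) are necessary for randomized algorithms with this Hessian budget (Theorem 3.1). The bounds hold even for first-order stationarity. Thus a single algorithm minimizes $N_x$ and $N_y$ at the same time. The optimal $N_x$ has two phases: it grows linearly in $k$ up to $k\approx\sqrt\kappa$, and like $\sqrt k$ afterwards.

Finally, if a Hessian costs $\bar d$ gradients, the optimal total cost is $\bar d^{1/3}\kappa^{3/4}$ in units of $\rho^{1/2}\Delta\epsilon^{-3/2}$, up to logarithms (Corollary 3.1). The corresponding costs are $\bar d\kappa^{3/2}+\kappa^2$ for GRTR and $\bar d\kappa^{3/4}$ for ECRN. For LMCN, where $\bar d$ is the dimension, the cost is $\bar d^{1/2}\kappa^{7/4}+\kappa^2$.

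**Table 1.** Query counts in units of $\rho^{1/2}\Delta\epsilon^{-3/2}$, without logarithms and start-up costs.

| Method | Hessians | $x$-gradients | $y$-gradients | Curvature tolerance |
|---|---|---|---|---|
| MCN [2], GRTR [1] | $\kappa^{3/2}$ | $\kappa^{3/2}$ | $\kappa^2$ | $\kappa^{3/2}\sqrt{\rho\epsilon}$ |
| ECRN [5] | $\kappa^{3/4}$ | $\kappa^{3/4}$ | $\kappa^{3/4}$ | $\kappa^{3/4}\sqrt{\rho\epsilon}$ |
| LELM, $k\approx\kappa^{3/4}$ | $1$ | $\kappa^{7/8}$ | $\kappa^{9/8}$ | $\kappa^{3/4}\sqrt{\rho\epsilon}$ |
| LELM, $k\gtrsim\kappa^{1/4}$ (tight) | $\kappa^{3/4}/k$ | $\min\{\kappa^{1/4}k,\sqrt{\kappa k}\}$ | $\kappa^{3/4}\sqrt k$ | $\kappa^{3/4}\sqrt{\rho\epsilon}$ |

### 1.2 Related Works

For minimization, Doikov et al. [8] analyzed the reuse of Hessians. Adil et al. [9] and Chen et al. [10] showed that saving a factor $k$ in Hessians costs a factor $\sqrt k$ in gradients, and Wu et al. [11] proved a matching lower bound. Our bound on $N_y$ is the minimax counterpart of this law. The two-phase bound on $N_x$ has no counterpart in minimization.

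The Moreau envelope was applied to (1.1) in [12]. That its Hessian is $\mathcal O(\kappa^{3/2}\rho)$-Lipschitz is due to [5,6]. Our steps are regularized Newton or negative curvature steps, as in [1,13]. We compute them by recursive Chebyshev preconditioning [14] with a random start [15]. Calling different oracles at different rates is the idea of gradient sliding [16].

Our lower bound uses the hidden directions of Carmon et al. [17] and the quadratic coupling of $x$ and $y$ from [6]. Its quadratic chains are in the spirit of the first-order lower bounds [17,18,19]. As in [11], one Hessian query gives away one group of chains. What we add is a nonsymmetric coupling along which only $x$-gradients can advance.

**Notation.** Norms are Euclidean or spectral, and $[A]_{xx}$ is the upper left $n\times n$ block of $A$. We write $y^*(x)=\arg\max_yf(x,y)$. The symbol $\mathcal O$ hides absolute constants. The symbol $\tilde{\mathcal O}$ also hides powers of logarithms of the problem parameters, of $n$, of $\|y_0-y^*(x_0)\|$ and of the inverse failure probability. We count oracle queries, and arithmetic on stored data is exact and free.

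## 2 A lazy envelope Levenberg-Marquardt algorithm

Rescale the dual variable by setting $F(x,v)=f(x,\sqrt\kappa\,v)$ and $z=(x,v)$, and let $M=\kappa^{3/2}\rho$. Call a function $G(x,v)$ *admissible* if $\nabla^2_{xx}G\succeq-\ell I$, $\nabla^2_{vv}G\preceq-\ell I$ and $\nabla^2G$ is $M$-Lipschitz. The function $F$ is admissible.

For admissible $G$, let $G_u(z)=G(z)+\ell\|x-u\|^2$. Denote its Hessian by $S_G(z)$ and its unique stationary point by $z_G(u)=(x_G(u),v_G(u))$. Define
$$g_G(u)=2\ell(u-x_G(u)),\qquad \mathcal H_G(z)=2\ell I-4\ell^2[S_G(z)^{-1}]_{xx}.$$
The algorithm decreases the envelope $\Phi(u)=\min_x\{P(x)+\ell\|x-u\|^2\}$, whose gradient is $g_F$. Its parameters are
$$r=\frac{\gamma}{64M},\qquad R=kr,\qquad \tau=\Big\lceil\frac1{32\theta}\Big\rceil,\qquad L=\Big\lceil\log_2\frac{1600k\ell}{\gamma}\Big\rceil.\tag{2.1}$$
It has three components.

- **Model.** Every $k$ iterations, query the Hessian at an anchor $\bar z=(\bar x,\bar v)$. Store $\bar S=S_F(\bar z)$ and $H_0=\mathcal H_F(\bar z)$, and define
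$$\hat F(x,v)=F(\bar x,v)+\Big\langle\nabla_xF(\bar z)+\nabla^2_{xv}F(\bar z)(v-\bar v)+\tfrac12\nabla^2_{xx}F(\bar z)(x-\bar x),\ x-\bar x\Big\rangle.$$
A gradient of $\hat F$ costs one $y$-gradient and no $x$-gradient.

- **Envelope derivatives.** For $G\in\{F,\hat F\}$, run the iteration
$$z^0=\bar z,\qquad z^{j+1}=z^j-\bar S^{-1}\nabla G_u(z^j).\tag{2.2}$$
With $z^L=(x^L,v^L)$, put
$$\tilde g_G(u)=2\ell(u-x^L),\qquad \tilde H_G(u)=2\ell I-4\ell^2\Big[\sum_{j=0}^L\big(I-\bar S^{-1}S_G(z^L)\big)^j\bar S^{-1}\Big]_{xx}.\tag{2.3}$$
The matrix $\tilde H_G(u)$ is symmetric. It is only applied to vectors and is never formed.

- **Step.** The stored matrix $H_0$ preconditions $\tilde H_{\hat F}$. When the model is not accurate enough by itself, $\tilde H_{\hat F}$ in turn preconditions $\tilde H_F$.

**Algorithm 1 (LELM)**

**Step 1.** Set $u_0=x_0$ and $t=0$. Compute $\bar z$ with $\|\bar z-z_F(u_0)\|\le R$ by Lemma 2.1(ii).

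**Step 2.** If $k$ divides $t$, renew the model. To do so, when $t>0$, first replace $\bar z$ by the point $z^L$ of (2.2) for $G=F$ and $u=u_t$. Then query the Hessian at $\bar z$ and form $\bar S$, $H_0$ and $\hat F$.

**Step 3.** If $k$ or $\tau$ divides $t$, set $c=\tilde g_F(u_t)-\tilde g_{\hat F}(u_t)$. In all cases set $g_t=\tilde g_{\hat F}(u_t)+c$.

**Step 4.** Set $\lambda_0=12k\gamma$ and $H_1=\tilde H_{\hat F}(u_t)$.

- If $\theta\le1/32$, set $i_*=1$ and $\lambda_1=\gamma$.
- Otherwise set $i_*=2$, $H_2=\tilde H_F(u_t)$, $\lambda_1=(4\theta+2)\gamma$ and $\lambda_2=\gamma$.

Run the procedure of Lemma 2.4 with $g=g_t$. It returns a unit vector $w$ or a vector $d$.

**Step 5.** If it returns $w$, take $s_t=\pm rw$ with $g_t^\top s_t\le0$. If it returns $d$ with $\|d\|>r$, take $s_t=rd/\|d\|$. In both cases set $u_{t+1}=u_t+s_t$, increase $t$ by one and go to Step 2.

**Step 6.** Otherwise set $\hat u=u_t+d$. Run (2.2) for $G=F$ and $u=\hat u$, and output a point $\hat x$ with
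$$\|\hat x-x_F(\hat u)\|\le\min\Big\{\frac{\epsilon}{2(1+\kappa)\ell},\ \frac{\gamma}{3\rho(1+\kappa)^3}\Big\}.$$

### 2.1 Complexity analysis

**Assumption 2.1.** The gradient of $f$ is $\ell$-Lipschitz, its Hessian is $\rho$-Lipschitz, $f(x,\cdot)$ is $\mu$-strongly concave, and $P(x_0)-\inf P\le\Delta$.

In [1] the Lipschitz condition is imposed on each block of the Hessian, which changes $\rho$ by a factor of at most two. Throughout this section Assumption 2.1 holds and $1\le k\le\ell/\gamma$.

**Definition 2.1.** A point $x$ is an $\epsilon$-first-order stationary point if $\|\nabla P(x)\|\le\epsilon$. It is an $(\epsilon,\gamma)$-second-order stationary point if also $\nabla^2P(x)\succeq-\gamma I$.

We use two known results.

**Lemma 2.1.**

(i) ([3]; see [1, Lemmas 2.1 and 2.2].) The map $y^*$ is $\kappa$-Lipschitz. With derivatives of $f$ taken at $(x,y^*(x))$,
$$\nabla P=\nabla_xf,\qquad \nabla^2P=\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f.$$
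These maps are Lipschitz with constants $(1+\kappa)\ell$ and $\rho(1+\kappa)^3$.

(ii) ([20].) Consider a $3\ell$-smooth function that is $\ell$-strongly convex in $x$ and $\mu$-strongly concave in $y$. The distance to its saddle point can be reduced by a factor $\eta\in(0,1)$ with $\mathcal O(\sqrt\kappa\,\mathrm{polylog}(2\kappa/\eta))$ gradient evaluations.

For $G=F$ the next lemma is essentially in [5,6]. We need a form that compares two functions.

**Lemma 2.2.** Let $G,G'$ be admissible.

(i) $\|S_G(z)^{-1}\|\le1/\ell$ and $\|z-z_G(u)\|\le\|\nabla G_u(z)\|/\ell$. The map $z_G$ is 2-Lipschitz.

(ii) The Jacobian of $g_G$ is $Dg_G(u)=\mathcal H_G(z_G(u))$. Moreover $\|\mathcal H_G(z)\|\le2\ell$ and
$$\|\mathcal H_G(z)-\mathcal H_{G'}(z')\|\le4\|\nabla^2G(z)-\nabla^2G'(z')\|.$$

(iii) $\nabla\Phi(u)=g_F(u)=\nabla P(x_F(u))$ and $\nabla^2P(x_F(u))\succeq\nabla^2\Phi(u)$. The Hessian of $\Phi$ is $8M$-Lipschitz, and $\Phi(x_0)-\inf\Phi\le\Delta$.

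*Proof.* The symmetric part of $\mathrm{diag}(I,-I)S_G$ is at least $\ell I$. Hence $\mathrm{diag}(I,-I)\nabla G_u$ is $\ell$-strongly monotone. This gives existence and uniqueness of $z_G(u)$ and the two inequalities in (i). The Lipschitz bound follows from $\|\nabla G_u(z_G(u'))\|=2\ell\|u-u'\|$.

Implicit differentiation gives the formula for $Dg_G$. The block $[S_G^{-1}]_{xx}$ is the inverse of a Schur complement that is at least $\ell I$, so $\|\mathcal H_G\|\le2\ell$. The identity $S^{-1}-S'^{-1}=S^{-1}(S'-S)S'^{-1}$ completes (ii).

The equations $\nabla F_u=0$ say that $\sqrt\kappa\,v=y^*(x)$ and $\nabla P(x)=2\ell(u-x)$. Thus $x_F(u)$ is the minimizer of the strongly convex problem that defines $\Phi(u)$, and $\nabla\Phi=g_F$. By Lemma 2.1(i),
$$\nabla^2\Phi(u)=2\ell I-4\ell^2\big(\nabla^2P(x_F(u))+2\ell I\big)^{-1}.$$
This sends an eigenvalue $a\ge-\ell$ of $\nabla^2P$ to $a-a^2/(a+2\ell)\le a$. The Lipschitz constant follows from (i) and (ii), and the gap from $\inf P\le\Phi\le P$. ∎

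By a *product* with a matrix $H$ we mean a routine that returns $Hw$ to any prescribed tolerance, at a query cost independent of the tolerance. A difference quotient of $\nabla G$ with step $\eta$ is a product with $\nabla^2G(z)$, since its error is at most $M\eta\|w\|^2/2$. All matrices below have known norm bounds. A polynomial in them can therefore be applied to a vector, to any tolerance, with the same number of products as in exact computation.

The following lemma shows that the error bound for the model is smaller by a factor $\sqrt\kappa$ than the one for the stored Hessian.

**Lemma 2.3.** Suppose $\|\bar z-z_F(\bar u)\|\le R$ and $\|u-\bar u\|\le R$. Then
$$\|Dg_{\hat F}(u)-H_0\|\le\frac{k\gamma}4,\qquad \|Dg_F(u)-Dg_{\hat F}(u)\|\le\frac{\theta\gamma}2.\tag{2.4}$$
For $G\in\{F,\hat F\}$, the iterates (2.2) satisfy $\|z^j-z_G(u)\|\le4R\,2^{-j}$, and
$$\|\tilde g_G(u)-g_G(u)\|\le\frac{\gamma r}{200},\qquad \|\tilde H_G(u)-Dg_G(u)\|\le\frac\gamma{64}.\tag{2.5}$$
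Computing $\tilde g_G(u)$, or a product with $\tilde H_G(u)$, takes $\mathcal O(L)$ gradients of $G$.

*Proof.* Let $K=\kappa\rho$. By (2.1), $MR=k\gamma/64\le\ell/64$ and $KR=\theta\gamma/64$.

The Hessian blocks of $\hat F$ at $z$ are $\nabla^2_{xx}F(\bar z)$, $\nabla^2_{xv}F(\bar z)$ and $\nabla^2_{vv}F(\bar x,v)$, so $\hat F$ is admissible. They differ from the blocks of $\nabla^2F(z)$ by at most $\sqrt\kappa\rho\|z-\bar z\|$, $\kappa\rho\|z-\bar z\|$ and $\kappa\rho\|x-\bar x\|$, respectively. Since $\nabla\hat F(\bar z)=\nabla F(\bar z)$, we get
$$\|\nabla^2F(z)-\nabla^2\hat F(z)\|\le2K\|z-\bar z\|,\qquad \|\nabla F(z)-\nabla\hat F(z)\|\le K\|z-\bar z\|^2.$$
Lemma 2.2(i) gives $\|z_F(u)-\bar z\|\le3R$, and then
$$\|z_{\hat F}(u)-z_F(u)\|\le9KR^2/\ell\le KR/M\le R.$$
By Lemma 2.2(ii), the two norms in (2.4) are at most $4M\cdot4R$ and $4(6KR+KR)$. This proves (2.4).

The ball of radius $4R$ around $z_G(u)$ contains $\bar z$. On this ball,
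$$\|I-\bar S^{-1}S_G(z)\|\le8MR/\ell\le1/2.$$
So each step of (2.2) at least halves the distance to $z_G(u)$, and the error of $\tilde g_G$ is at most $8\ell R\,2^{-L}$.

The sum in (2.3) is a truncated Neumann series for $S_G(z^L)^{-1}$, with remainder at most $2^{-L}/\ell$. The error of $\tilde H_G$ is therefore at most $(4\ell+16MR)2^{-L}\le5\ell\,2^{-L}$. The choice of $L$ gives (2.5). Applying the sum to a vector takes $L$ products with $\nabla^2G(z^L)$. ∎

Next we give the procedure used in Step 4.

**Lemma 2.4.** Let $i_*\in\{1,2\}$, and let $H_0,\dots,H_{i_*}$ be symmetric with norms at most $3\ell$, where $H_0$ is stored. Suppose $\lambda_{i_*}=\gamma$ and
$$\lambda_i\le\lambda_{i-1}/2,\qquad \|H_i-H_{i-1}\|\le\lambda_{i-1}/8\qquad(1\le i\le i_*).\tag{2.6}$$
Given $g$ and $\delta'\in(0,1)$, there is a procedure that uses $\tilde{\mathcal O}(\sqrt{\lambda_{i-1}/\gamma})$ products with each $H_i$, $i\ge1$, such that with probability at least $1-2\delta'$ one of the following holds.

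(a) It returns a unit vector $w$ with $w^\top H_{i_*}w\le-\gamma/4$.

(b) It returns $d$ with $\|(H_{i_*}+\gamma I)d+g\|\le\frac\gamma4\max\{\|d\|,r\}$, and $H_{i_*}\succeq-\frac\gamma2I$.

*Proof.* We treat the levels $i=0,\dots,i_*$ in order. Suppose we find a unit vector with $w^\top H_iw\le-\lambda_i/4$. By (2.6) the same inequality holds at all later levels, and we return $w$. Otherwise we will obtain a symmetric matrix $Z_i$ such that
$$H_i\succeq-\tfrac{\lambda_i}2I,\qquad \tfrac12(H_i+\lambda_iI)^{-1}\preceq Z_i\preceq\tfrac32(H_i+\lambda_iI)^{-1}.\tag{2.7}$$
At level 0 an eigendecomposition does this without queries.

Assume (2.7) at level $i-1$. Write $H=H_i$, $\lambda=\lambda_i$, $\lambda'=\lambda_{i-1}$, $Z=Z_{i-1}$ and $\nu=\lambda/\lambda'$. By (2.6) and (2.7),
$$\tfrac23(H+\lambda I)\preceq Z^{-1}\preceq2H+\tfrac94\lambda'I,\tag{2.8}$$
and the condition number of $Z$ is at most $24\ell/\gamma$. In particular $X_a:=Z^{1/2}(H+aI)Z^{1/2}\preceq2I$ for $a\le\lambda$.

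*Testing for negative curvature.* Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. Draw $\xi$ uniformly from the unit sphere and compute
$$w=\mathsf T_j\big(I-Z(H+\tfrac\lambda3I)\big)Z\xi.$$
If the computed vector is nonzero, estimate its Rayleigh quotient for $H$ to within $\lambda/100$. Accept and normalize it if the estimate is at most $-0.3\lambda$. An accepted vector has quotient at most $-\lambda/4$.

Suppose $H$ has an eigenvalue below $-\lambda/2$. Testing (2.8) on its eigenvector shows that $X_{\lambda/3}$ has a unit eigenvector $e$ with eigenvalue at most $-(\lambda/6)/(9\lambda'/4)\le-\nu/14$. Put $\zeta=Z^{1/2}\xi$. We have $|\mathsf T_j|\le1$ on $[-1,1]$, and $\mathsf T_j(1+a)\ge\frac12(1+\sqrt{2a})^j$ for $a\ge0$. Therefore
$$w^\top(H+\tfrac\lambda3I)w=\zeta^\top X_{\lambda/3}\mathsf T_j(I-X_{\lambda/3})^2\zeta\le2\|\zeta\|^2-\tfrac\nu{56}\big(1+\sqrt{\nu/7}\big)^{2j}\langle e,\zeta\rangle^2.$$
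Since $\Pr(|\xi_1|\le a)\le a\sqrt n$, with probability at least $1-\delta'$ we have
$$\langle e,\zeta\rangle^2\ge\frac{\delta'^2\gamma}{24\ell n}\|\zeta\|^2.$$
For a suitable $j=\tilde{\mathcal O}(\nu^{-1/2})$, it follows that
$$w^\top(H+\tfrac\lambda3I)w\le-\|\zeta\|^2\le-1/(6\ell+2\lambda').$$
This margin is known in advance, so a sufficiently accurate evaluation of $w$ is accepted. Hence the probability that $H\not\succeq-\frac\lambda2I$ and no vector is accepted is at most $\delta'$.

*Building $Z_i$.* If $H\succeq-\frac\lambda2I$, then $I\preceq\frac2\lambda(H+\lambda I)$, and (2.8) gives $Z^{-1}\preceq\frac5\nu(H+\lambda I)$. So the spectrum of $X_\lambda$ lies in $[\nu/5,2]$. A shifted Chebyshev polynomial gives a polynomial $\pi$ of degree $\mathcal O(\nu^{-1/2})$ with $|1-a\pi(a)|\le1/2$ on this interval. Then
$$Z_i=\pi\big(Z(H+\lambda I)\big)Z=Z^{1/2}\pi(X_\lambda)Z^{1/2}$$
satisfies (2.7). A product with $Z_i$ takes $\mathcal O(\nu^{-1/2})$ products with $H_i$ and $Z_{i-1}$.

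*Solving the system.* If no level returns a vector, let $W=H_{i_*}+\gamma I$. Iterate $d\leftarrow d-Z_{i_*}(Wd+g)$ from $d=0$. By (2.7), each iteration halves the error in the $W$-norm. After $j\ge1$ iterations, $\|Wd+g\|\le2^{1-j}\|W\|\|d\|$. This is at most $\gamma\|d\|/8$ for some $j=\mathcal O(\log(2\ell/\gamma))$, so a sufficiently accurate evaluation gives (b).

Multiplying the costs of the levels from $i$ to $i_*$ gives the stated number of products. ∎

We can now show that each iteration either decreases $\Phi$ or ends the run at a good point.

**Lemma 2.5.** The hypotheses of Lemma 2.4 hold in every iteration. Suppose its conclusion holds in iteration $t$. If a step is taken, then $\Phi(u_{t+1})\le\Phi(u_t)-\gamma r^2/20$. Otherwise $\hat x$ is an $(\epsilon,\gamma)$-second-order stationary point.

*Proof.* Let $\bar u$ be the iterate at which the current model was formed. All steps have length $r$, so every point $u$ at which this model or anchor is used lies within $R$ of $\bar u$. This includes $\hat u$ and the next renewal point. Lemma 2.3 shows that each new anchor has error at most $4R\,2^{-L}\le R$. By induction, that lemma applies throughout.

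Now (2.4) and (2.5) give $\|H_1-H_0\|\le k\gamma/4+\gamma/64$. When $i_*=2$, they also give $\|H_2-H_1\|\le\theta\gamma/2+\gamma/32$. These bounds imply (2.6), and $\|H_i\|\le3\ell$ follows from Lemma 2.2(ii).

Write $H=H_{i_*}$. The correction $c$ was computed with the current model, at a point within $(\tau-1)r\le r/(32\theta)$ of $u_t$. Hence, in both cases of Step 4,
$$\|H-\nabla^2\Phi(u_t)\|\le\frac\gamma{32},\qquad \|g_t-\nabla\Phi(u_t)\|\le\frac{\gamma r}{64}+\frac{3\gamma r}{200}\le\frac{\gamma r}{32}.\tag{2.9}$$

Let $\mathsf m(s)=g_t^\top s+\frac12s^\top Hs$. In case (a), $\mathsf m(s_t)\le-\gamma r^2/8$. In case (b) with $\|d\|>r$, put $a=r/\|d\|<1$ and $W=H+\gamma I\succeq\frac\gamma2I$. Then
$$\mathsf m(s_t)\le-\Big(a-\frac{a^2}2\Big)d^\top Wd+\frac{a\gamma}4\|d\|^2-\frac\gamma2r^2\le-\frac\gamma2r^2.$$
The Hessian of $\Phi$ is $8M$-Lipschitz and $8Mr=\gamma/8$. So in both cases
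$$\Phi(u_{t+1})-\Phi(u_t)\le\Big(-\frac18+\frac1{32}+\frac1{64}+\frac1{48}\Big)\gamma r^2\le-\frac{\gamma r^2}{20}.$$

If $\|d\|\le r$, then $\|g_t+Hd\|\le\frac54\gamma r$. Using (2.9) and $\gamma r=\epsilon/64$, we obtain
$$\|\nabla\Phi(\hat u)\|\le\Big(\frac54+\frac1{16}+\frac1{16}\Big)\gamma r\le\frac\epsilon2,\qquad \nabla^2\Phi(\hat u)\succeq-\Big(\frac12+\frac1{32}+\frac18\Big)\gamma I\succeq-\frac23\gamma I.$$
By Lemma 2.2(iii), the same bounds hold for $P$ at $x_F(\hat u)$. Lemma 2.1(i) and the accuracy in Step 6 finish the proof. ∎

**Theorem 2.1.** Suppose that Assumption 2.1 holds, $T\ge1$, and $k$ is an integer with $1\le k\le\ell/\gamma$. Let $\delta\in(0,1)$. Run Algorithm 1 for at most $\lfloor81920T\rfloor+1$ iterations, with $2\delta'=\delta/(81920T+1)$. With probability at least $1-\delta$, it outputs an $(\epsilon,\gamma)$-second-order stationary point. It uses
$$N_H\le1+\frac{81920\,T}k,\qquad N_x=\tilde{\mathcal O}\Big(\sqrt\kappa+\frac Tk+T\min\{\theta,\sqrt\theta\}\Big),\qquad N_y=\tilde{\mathcal O}\big(\sqrt\kappa+T\sqrt k\big).$$

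*Proof.* With probability at least $1-\delta$, all calls of Lemma 2.4 succeed. Each step then lowers $\Phi$ by at least $\gamma r^2/20=\Delta/(81920T)$. So Step 6 is reached within the iteration limit, and its output is correct by Lemma 2.5. The bound on $N_H$ follows from Step 2.

For Step 1, we have $\|x_F(x_0)-x_0\|\le\sqrt{\Delta/\ell}$. The saddle point of $f+\ell\|x-x_0\|^2$ is therefore within $\|y_0-y^*(x_0)\|+(1+\kappa)\sqrt{\Delta/\ell}$ of $(x_0,y_0)$. By Lemma 2.1(ii), Step 1 costs $\tilde{\mathcal O}(\sqrt\kappa)$ gradients. By Lemma 2.3, Step 6 costs $\tilde{\mathcal O}(1)$.

Steps 2 and 3 use $\tilde{\mathcal O}(T)$ $y$-gradients and $\tilde{\mathcal O}(1+T/k+T/\tau)$ $x$-gradients in total, and $1/\tau\le\min\{1,32\theta\}$.

Each execution of Step 4 uses $\tilde{\mathcal O}(\sqrt k)$ products with $H_1$, which need only $y$-gradients. If $\theta>1/32$, it also uses $\tilde{\mathcal O}(\sqrt\theta)$ products with $H_2$, which need both kinds. Summing these costs proves the theorem. ∎

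**Remark 2.1.** For $k\ge\kappa^{1/4}$, the term $T/k$ in $N_x$ is absorbed, which gives (1.2).

The choice $k=\lfloor\kappa^{3/4}\rfloor$ is allowed when $\kappa^{3/2}\sqrt{\rho\epsilon}\le\ell$. Since $\nabla^2P\succeq-\ell I$ always holds, this is, up to a constant, the whole range in which the curvature guarantee of [1] is informative.

The choice $k=\lfloor\ell/\gamma\rfloor$ needs only $\mathcal O(1+\kappa^{3/2}\rho\Delta/(\ell\epsilon))$ Hessians. After the start-up it uses $\tilde{\mathcal O}(\kappa^{3/8}\ell^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4})$ gradients. For comparison, the inexact variants in [1] form no Hessians, and their count of Hessian-vector products has $\kappa^{7/4}$ in place of $\kappa^{3/8}$.

## 3 Lower bounds under a Hessian budget

We prove both lower bounds with one construction. A switch $\iota$ selects the resource to be counted: $y$-gradients for $\iota=0$, and $x$-gradients for $\iota=1$. Symbols introduced in this section are local to it.

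Let $\kappa\ge5$ and $\sigma=\sqrt{\kappa/5}$. Fix integers $B,h,q\ge2$ with $h$ even, and put $S=\sigma^\iota q^2$. We use three fixed smooth functions.

- The function $\psi$ is nondecreasing, equals 0 on $(-\infty,1/2]$, and equals 1 on $[1,\infty)$.
- The function $\chi$ is $1-\psi$.
- The function $\phi$ is nonnegative and nondecreasing. Its derivative has compact support and equals $10^4$ on $[-10^4,10^4]$.

The dual variable $v$ consists of $B$ blocks $(p_b,w_b)$. Block $b$ has a *gate* $p_b\in\mathbb R^d$ and $h$ *links* $w_b=(w_{b,1},\dots,w_{b,h})$, each in $\mathbb R^d$. The variable $x$ has the same shape, and $x_b$ denotes its part that corresponds to $w_b$. Put $\xi_b=w_b$ if $\iota=0$, and $\xi_b=x_b$ if $\iota=1$.

The hidden data are independent uniform unit vectors $e_b,u_{b,i}\in\mathbb R^d$ and Haar orthogonal matrices $O_{b,i}$. For each link, omitting indices, define
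$$A=q(q-1)(I-O),\qquad Q=I+A+A^\top,\qquad \alpha=\frac1{\sqrt q}\sum_{j=0}^{q-1}O^{-j}u,\qquad \beta=O^{2q}\alpha.$$
Let $A_b=\mathrm{diag}(A_{b,1},\dots,A_{b,h})$. Both $A$ and $A_b$ satisfy
$$\|A\|\le2q^2,\qquad A^\top A=q(q-1)(A+A^\top)\succeq0.\tag{3.1}$$

Let $C_0\ge1$ be an absolute constant, to be fixed in Lemma 3.3, and let $\mathcal R=2C_0Bh$. Set
$$t_b=\frac{\langle e_b,p_b\rangle}h,\qquad \nu_b=\sqrt{h^2+\|p_b\|^2+\|w_b\|^2},\qquad s_b=\frac{C_0\langle e_b,p_b\rangle}{\nu_b}.$$
Progress is measured by $\bar c_0=1$ and
$$c_{b,0}=\psi(t_b/2),\qquad c_{b,i}=\psi(t_b/2)\,\psi(\langle\beta_{b,i},w_{b,i}\rangle),\qquad \bar c_b=\frac1h\sum_{i=1}^hc_{b,i}.$$
Define
$$U(v)=\sum_{b=1}^B\Big[h\,\psi(\bar c_{b-1})\phi(t_b)+\sum_{i=1}^hc_{b,i-1}\phi(\langle\alpha_{b,i},w_{b,i}\rangle)\Big],\qquad \tilde U=\chi\Big(\frac{\|v\|^2}{\mathcal R^2}\Big)U,$$
$$E_b=\chi\Big(\frac{\|\xi_b\|^2}{10\sigma^2\nu_b^2}\Big)\psi(s_b)\langle\xi_b,A_bw_b\rangle,\qquad G(x,v)=\sum_{b=1}^B\Big[\frac{\|p_b\|^2}{2h}+\frac{\|w_b\|^2}2+E_b\Big]-\tilde U(v).$$
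For a parameter $\Lambda>0$, the unscaled instance is
$$\bar F(x,v)=G(x,v)-\frac\Lambda2\|v-x\|^2,\qquad \bar P(x)=\max_v\bar F(x,v).$$

The gate hides a block, even from Hessian queries, until half of the previous block is finished. To finish a link, an algorithm must get from $\alpha$ to $\beta$, which takes about $q$ multiplications by $O$. When $\iota=1$, a dual gradient provides only a multiplication by $O^\top$.

### 3.1 Complexity analysis

We first show that multiplications by $O^\top$ cannot replace multiplications by $O$.

**Lemma 3.1.** Let $O$ be a Haar orthogonal $d\times d$ matrix, let $u$ be an independent uniform unit vector, and let $j\ge1$. An adaptive procedure makes at most $J$ exact multiplications by $O$ or $O^\top$. It receives $u$ at a time of its choice, and after that time it makes fewer than $j$ multiplications by $O$. If it outputs $w$ with $\|w\|\le1$, then
$$\mathbb E|\langle w,O^ju\rangle|\le3(J+2j)^{3/2}d^{-1/2}.$$

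*Proof.* Let $D=J+2j$. We may assume $D\le d/2$, and that $u$ is received at the latest when $w$ is output. Append multiplications of $w$ by $O$ until exactly $j$ multiplications by $O$ follow the receipt of $u$. Together with the $i$th of them, also reveal $u_i=Ou_{i-1}$, where $u_0=u$.

Let $V$ be the span of all vectors multiplied by $O$ so far, including these $u_{i-1}$, and of all results of multiplications by $O^\top$. Then $\dim V\le D$. Given the history, $O$ is known on $V$. By induction and invariance of Haar measure, it is conditionally a uniformly random isometry from $V^\perp$ onto $(OV)^\perp$.

Let $\eta_d=\sqrt{2D/d}$. If a unit vector is uniform in a subspace of dimension at least $d/2$, its projection onto a fixed subspace of dimension at most $D$ has expected norm at most $\eta_d$.

We track $X=\|\Pi_Vu_i\|$, where $\Pi_V$ is the orthogonal projector and $u_i$ is the latest revealed vector.

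- When $u$ is received, $\mathbb EX\le\eta_d$.
- A multiplication by $O^\top$ adds at most one direction to $V$, and that direction is uniform in $V^\perp$. It raises $\mathbb EX$ by at most $\eta_d$.
- A multiplication by $O$ enlarges $V$ to a space $V'$ that is fixed before the answer. Also $u_{i+1}=O\Pi_Vu_i+\|u_i-\Pi_Vu_i\|\zeta$, with $\zeta$ a uniform unit vector in $(OV)^\perp$. So $X$ grows by at most $\|\Pi_{V'}\zeta\|$, whose expectation is at most $\eta_d$.

At the end $w\in V$ and $i=j$. Hence $\mathbb E|\langle w,u_j\rangle|\le(D+1)\eta_d\le3D^{3/2}d^{-1/2}$. ∎

Call the data *regular* if every link satisfies $\|\alpha\|=\|\beta\|\le2$ and $\langle\beta,Q^{-1}\alpha\rangle\ge1/200$. This holds with probability tending to one as $d\to\infty$. Indeed, with $\varrho=1-1/q$,
$$Q=q^2(I-\varrho O)(I-\varrho O^\top),\qquad Q^{-1}=\frac1{2q-1}\sum_{j\in\mathbb Z}\varrho^{|j|}O^j.$$
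Lemma 3.1 with $w=u$ gives $\mathbb E|\langle u,O^ju\rangle|=\mathcal O(|j|^{3/2}d^{-1/2})$ for $j\ne0$. So $\|\alpha\|^2$ converges in mean to 1, and $\langle\beta,Q^{-1}\alpha\rangle$ converges in mean to a limit of at least $\frac q{2q-1}\varrho^{3q}\ge\frac1{128}$.

**Lemma 3.2.** For regular data, and with constants independent of $C_0$,
$$0\le\tilde U\le\mathcal O(Bh),\qquad \|\nabla_{p_b}\tilde U\|=\mathcal O(1),\qquad \|\nabla_{w_b}\tilde U\|=\mathcal O(\sqrt h).\tag{3.2}$$
Moreover, there is a constant $C_1\ge1$, depending only on $C_0$, with the following properties.

(i) The second and third derivatives of $(x,v)\mapsto G(\sigma x,v)$ have norms at most $C_1S$ and $\Gamma:=C_1(1+S/h)$, respectively.

(ii) $\|\nabla_{x_b}E_b\|\le C_1q^2\nu_b$.

(iii) If $\Lambda\ge5C_1S$, then $\bar P(0)-\inf\bar P\le C_1Bh$.

*Proof.* Call a function *tame* if its value is $\mathcal O(1)$, its gradient is $\mathcal O(h^{-1/2})$, and its second and third derivatives are $\mathcal O(1/h)$. Products of two tame functions are tame, and so is $\psi$ of a tame function.

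The functions $\phi(t_b)$ and $\psi(t_b/2)$ are tame. So is an average of $h$ functions with bounded values and derivatives in which each link occurs at most twice. After factoring out $\psi(t_b/2)$, we see that each bracket in $U$ is $h$ times a tame function.

Each block occurs in at most two brackets. Hence $U$ has second and third derivatives $\mathcal O(1)$, and $\|\nabla_{w_b}U\|=\mathcal O(\sqrt h)$. Since $\partial U/\partial t_b=\mathcal O(h)$, we also have $\|\nabla_{p_b}U\|=\mathcal O(1)$. The $j$th derivative of the cutoff in $\tilde U$ is $\mathcal O(\mathcal R^{-j})$, and $\mathcal R\ge Bh$. So all these bounds pass to $\tilde U$.

Now substitute $\sigma x$ for $x$. On the support of $E_b$, all its variables have norm $\mathcal O(\nu_b)$. There the first two factors of $E_b$ have $j$th derivatives $\mathcal O(\nu_b^{-j})$, and the last factor has $j$th derivative $\mathcal O(S\nu_b^{2-j})$. Thus the $j$th derivative of $E_b$ is $\mathcal O(S\nu_b^{2-j})$ for $j\le3$. Since $\nu_b\ge h$ and the $E_b$ involve disjoint variables, (i) follows. Undoing the substitution in the case $j=1$ gives (ii).

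By (3.1), $E_b\ge0$ when $v=x$, so $\bar P(x)\ge G(x,x)\ge-\mathcal O(Bh)$. Also $G(0,v)\le(\frac12+2q^2)\|v\|^2\le\frac\Lambda2\|v\|^2$, so $\bar P(0)\le0$. This proves (iii). ∎

The next lemma shows that every approximate stationary point reveals the last hidden gate direction.

**Lemma 3.3.** There are absolute constants $C_0$ and $C_2\ge5C_1$ such that the following holds. Suppose the data are regular, $h\ge C_2q^2$ and $\Lambda\ge C_2S$. If $\|\nabla\bar P(x)\|\le1$, then the part $x'$ of $x$ that corresponds to $p_B$ satisfies $\langle e_B,x'\rangle\ge h$ and $\|x'\|\le2C_0h$.

*Proof.* We take $C_2$ large enough for each estimate below. Let $v$ maximize $\bar F(x,\cdot)$ and put $g=\nabla\bar P(x)$. Then
$$g=\Lambda(v-x)+\nabla_xG=\nabla_xG+\nabla_vG.\tag{3.3}$$
Fix a block and drop its index. Write $g_p,g_w$ for the corresponding parts of $g$.

If $\iota=1$, then (3.3) and Lemma 3.2(ii) give $\|\xi-w\|\le(1+C_1q^2\nu)/\Lambda\le\nu$. So for both values of $\iota$ we have $\|\xi\|\le2\nu$, and the first factor of $E$ equals 1 near $(x,v)$. Consequently
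$$\xi=w+\iota\,(\psi(s)Aw-g_w)/\Lambda.\tag{3.4}$$
By (3.1), the number $\mathcal E=\langle\xi,Aw\rangle$ therefore satisfies
$$-\|w\|\le\mathcal E\le4q^2\|w\|^2+\|w\|.\tag{3.5}$$
With $\omega=s\psi'(s)\mathcal E/\nu^2$, the second form of (3.3) reads
$$g_p=p/h+\psi'(s)\mathcal E\,\nabla_ps-\nabla_p\tilde U,\tag{3.6}$$
$$g_w=(1-\omega)w+\psi(s)(Aw+A^\top\xi)-\nabla_w\tilde U.\tag{3.7}$$

*Every block is bounded.* Take inner products of (3.6) and (3.7) with $p$ and $w$, and add them. Using (3.2), we get
$$\frac{\|p\|^2}h+\|w\|^2+\psi(s)\langle w,Aw\rangle+\Big(\psi(s)+s\psi'(s)\frac{h^2}{\nu^2}\Big)\mathcal E\le\mathcal O\big(\|p\|+\sqrt h\|w\|\big).$$
The coefficient of $\mathcal E$ lies in $[0,1+\max\psi']$. By (3.1) and (3.5), it follows that $\|p\|^2/h+\|w\|^2\le C'h$, with $C'$ independent of $C_0$.

We now fix $C_0=\sqrt{1+C'}$, so that $\nu\le C_0h$. This holds in all blocks. Hence $\|v\|\le\mathcal R/2$, and $\tilde U=U$ near $v$. By (3.5) we also have $|\omega|=\mathcal O(q^2/h)\le1/2$.

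We prove $t_b>2$ and $\bar c_b=1$ by induction on $b$. Assume $\bar c_{b-1}=1$. Note that $U$ is nondecreasing in each of the scalars $t_b$, $\langle\alpha_{b,i},w_{b,i}\rangle$ and $\langle\beta_{b,i},w_{b,i}\rangle$.

*The gate is open.* We claim that $\|\psi'(s)\mathcal E\,\nabla_ps\|\le1$. If $t\ge1$, then $s\ge1$ and $\psi'(s)=0$. If $t<1$, then $\nabla_wU=0$, and the inner product of (3.7) with $w$ gives $\frac12\|w\|^2\le2\|w\|$. Thus $|\mathcal E|=\mathcal O(q^2)$. Since $\|\nabla_ps\|\le2C_0/h$, the claim follows.

The inner product of (3.6) with $e$ now gives $t\ge\phi'(t)-2$. This excludes both $t<-2$ and $|t|\le2$. So $t>2$, which implies $\psi(s)=c_{b,0}=1$ and $\omega=0$.

*Every link is finished.* Insert (3.4) into (3.7) and restrict to link $i$. By (3.1),
$$Q'w_i=a_1\alpha+a_2\beta+g',\qquad Q'=I+\Big(1+\frac{\iota q(q-1)}\Lambda\Big)(A+A^\top).$$
Here $\|g'\|\le2$, $a_1=c_{b,i-1}\phi'(\langle\alpha,w_i\rangle)\ge0$ and $a_2\ge0$.

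We have $I\preceq Q\preceq Q'\preceq(1+1/C_2)Q$. Hence $\|Q'^{-1}-Q^{-1}\|\le1/C_2$, and $\langle\beta,Q'^{-1}\alpha\rangle\ge1/250$. Since $O$ commutes with $Q'$, the Cauchy-Schwarz inequality gives
$$\tfrac1{250}\le\langle\beta,Q'^{-1}\alpha\rangle\le\langle\alpha,Q'^{-1}\alpha\rangle=\langle\beta,Q'^{-1}\beta\rangle\le4.$$
It follows that
$$\langle\beta,w_i\rangle\ge\frac{a_1+a_2}{250}-4,\qquad |\langle\alpha,w_i\rangle|\le4(a_1+a_2)+4.$$
Suppose $c_{b,i-1}=1$ and $\langle\beta,w_i\rangle<1$. Then $a_1+a_2\le1250$ and $|\langle\alpha,w_i\rangle|\le5004$. But then $a_1=10^4$, a contradiction. By induction on $i$, all $c_{b,i}$ equal 1, so $\bar c_b=1$.

Finally, $G$ does not depend on $x'$, so (3.3) gives $\|x'-p_B\|\le1$. The conclusion follows from $t_B>2$ and $\|p_B\|\le C_0h$. ∎

In the following theorem, algorithms start at the origin, may query arbitrary points, and may also query function values. The budgets are upper limits on every run.

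**Theorem 3.1.** There are absolute constants $c,C>0$ such that the following holds. Let $\kappa\ge5$ and $C\le k\le\min\{T,\ell/\gamma\}$, and let $n=m$ exceed a fixed polynomial in $T$. Consider a randomized algorithm that makes at most $n^{1/6}$ queries in total and has Hessian budget $N_H\le T/k$. Suppose that it finds an $\epsilon$-first-order stationary point with probability at least $1/2$ on every instance satisfying Assumption 2.1. Then
$$N_y\ge c\,T\sqrt k.$$
If moreover $k\ge C\kappa^{1/4}$, then
$$N_x\ge c\,T\min\{\theta,\sqrt\theta\}.$$

*Proof.* Put $B=\lfloor2T/k\rfloor+2\le4T/k$. For a small absolute constant $c_0$, suppose that
$$h\ge C_2q^2,\qquad h(h+S)\le c_0k^2.\tag{3.8}$$
We show that the budget for the counted gradients exceeds $Thq/(2k)$, and then choose $h$ and $q$.

*Scaling.* Let $\mathsf b=\sqrt{\Gamma\epsilon/(\sigma\rho)}$, $\mathsf a=\epsilon\mathsf b/\sigma$ and $\Lambda=2\mu\mathsf b^2/\mathsf a$. Define
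$$f(x,y)=\mathsf a\,\bar F(\sigma x/\mathsf b,\,y/\mathsf b)=-\mu\|y-\sigma x\|^2+\mathsf a\,G(\sigma x/\mathsf b,\,y/\mathsf b).$$
We take $d=\lfloor n/(B(h+1))\rfloor$ and let $G$ ignore any leftover coordinates. By (3.8),
$$\Lambda=2\cdot5^{-1/4}\sqrt\Gamma\,\frac\ell\gamma\ge k\sqrt{S/h}\ge C_2S,\qquad \frac\Delta{\mathsf a}=\frac{5^{-3/4}T}{\sqrt\Gamma}\ge C_1Bh.$$

For regular data, Lemma 3.2 shows that the second term of $f$ has Hessian norm at most $\mu$. So $f$ is $\mu$-strongly concave in $y$, and $\|\nabla^2f\|\le2\mu(1+\sigma^2)+\mu\le\ell$. Its Hessian is Lipschitz with constant $\mathsf a\Gamma/\mathsf b^3=\rho$, and its gap is at most $\Delta$. Thus Assumption 2.1 holds. Since $\nabla P(x)=\epsilon\nabla\bar P(\sigma x/\mathsf b)$, we may work with $\bar F$ and accuracy 1.

*A simulated oracle.* Suppose the algorithm makes at most $Thq/(2k)$ counted queries. Keep a state $(b,i)$, starting at $(1,1)$, and update it as follows.

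- After $q$ counted queries in one state, increase $i$ by one.
- When $i$ exceeds $h/2$, or after a Hessian query, move to $(b+1,1)$.

The index $b$ increases at most $2T/k$ times, so $b<B$ throughout.

In state $(b,i)$, the simulated oracle answers from a truncation of $\bar F$. The truncation deletes $E_{b'}$ and the $b'$th bracket of $U$ for all $b'>b$, and replaces $c_{b,i'}$ by 0 for all $i'\ge i$.

Let $\eta=1/(4\mathcal R)$. Call a query *uninformed* if
$$|\langle e_{b'},p_{b'}\rangle|\le\eta\|p_{b'}\|\quad(b'>b),\qquad |\langle\beta_{b,i'},w_{b,i'}\rangle|\le\eta\|w_{b,i'}\|\quad(i'\ge i).\tag{3.9}$$
Near such a query, $E_{b'}=0$ for $b'>b$, because $|s_{b'}|<1/2$. If $\|v\|>\mathcal R$, the cutoff in $\tilde U$ vanishes nearby. If $\|v\|\le\mathcal R$, then all $c_{b',\cdot}$ with $b'>b$ and all $c_{b,i'}$ with $i'\ge i$ vanish nearby, and $\bar c_b<1/2$. In either case the truncation agrees with $\bar F$ near the query. Hence the real and simulated runs coincide if all simulated queries are uninformed.

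*All queries are uninformed with high probability.* Let $J\le n^{1/6}$ bound the number of queries. The simulated run does not use $e_{b'}$ before it reaches block $b'$. So each inequality of the first kind in (3.9) fails with probability at most $1/(\eta\sqrt d)$. The same bound applies to the inequality $|\langle e_B,x'\rangle|\le\eta\|x'\|$ for the output.

For the second kind, fix a link, all other hidden data, and the random seed of the algorithm. Until the state passes this link, the truncation depends on its data $(O,u)$ in only two ways.

- It contains the bilinear form $\langle\xi,Ow\rangle$ of this link. A counted query needs at most one multiplication by $O$ and one by $O^\top$. A function value or an uncounted gradient needs at most $O^\top\xi$. Indeed, for $\iota=1$ we have $\nabla_w\langle\xi,Ow\rangle=O^\top\xi$, and for $\iota=0$ the function $G$ does not depend on $x$.
- It contains $\alpha$, but only once the link is current. The vector $\alpha$ is obtained from $u$ by $q-1$ multiplications by $O^\top$.

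Thus every query point chosen before the state passes the link is produced by a procedure as in Lemma 3.1. That procedure makes at most $2J+q$ multiplications, and at most $q-1$ multiplications by $O$ follow the receipt of $u$. We let it output the normalized link vector of the query, or zero if the state passes the link first.

The vector $\beta$ involves only $O^ju$ with $q<j\le2q$. By Lemma 3.1 and Markov's inequality, each inequality of the second kind fails with probability $\mathcal O\big(\sqrt q\,(J+q)^{3/2}/(\eta\sqrt d)\big)$.

All of $B,h,q,\mathcal R$ are $\mathcal O(T)$. A union bound, which also covers irregular data, gives total failure probability at most
$$\mathrm{poly}(T)\,J^{5/2}n^{-1/2}\le\mathrm{poly}(T)\,n^{-1/12}.$$
Outside this event, Lemma 3.3 shows that the output is not stationary, because $\eta<1/(2C_0)$. For large $n$, some regular choice of the data therefore defeats the algorithm with probability greater than $1/2$. This contradiction proves that the counted budget exceeds $Thq/(2k)$.

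*Choice of $h$ and $q$.* Let $C_3$ be a large absolute constant, and take $C\ge C_3$ large enough.

If $k\ge C_3\sigma^\iota$, let $h$ be the largest even integer not exceeding $k\sqrt{c_0/2}$. Let $q=\lfloor\sqrt{h/(C_2\sigma^\iota)}\rfloor\ge2$. Then $S\le h$, so (3.8) holds. The bound is $\Omega(T\sqrt{k/\sigma^\iota})$. This is $\Omega(T\sqrt k)$ for $\iota=0$ and $\Omega(T\sqrt\theta)$ for $\iota=1$.

The remaining case is $\iota=1$ with $C\kappa^{1/4}\le k<C_3\sigma$. Take $q=2$, and let $h$ be the largest even integer not exceeding $c_1k^2/\sigma$, where $c_1=\min\{c_0/5,C_3^{-2}\}$. Then $4C_2\le h\le\sigma$ and $h(h+4\sigma)\le c_0k^2$, so (3.8) holds. The bound is $\Omega(Tk/\sigma)=\Omega(T\theta)$. ∎

**Corollary 3.1.** Suppose a Hessian costs $\bar d$ gradients, where $1\le\bar d^{2/3}\le\min\{T,\ell/\gamma\}$. Then Algorithm 1 can be run at total cost
$$\bar dN_H+N_x+N_y=\tilde{\mathcal O}(\sqrt\kappa+\bar d^{1/3}T).$$
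If $\kappa\ge5$ and $\bar d^{2/3}\ge C$, then in the setting of Theorem 3.1 every successful algorithm has worst-case cost $\Omega(\bar d^{1/3}T)$, whatever its Hessian budget.

*Proof.* For the upper bound, take $k=\lfloor\bar d^{2/3}\rfloor$ in Theorem 2.1. Conversely, a cost of at most $\bar d^{1/3}T$ forces $N_H\le T/\bar d^{2/3}$. Theorem 3.1 with $k=\bar d^{2/3}$ then gives $N_y\ge c\,\bar d^{1/3}T$. ∎

## 4 Conclusions

We have determined the numbers of primal and dual gradients needed to solve (1.1) under a Hessian budget, up to logarithmic factors and an additive start-up cost $\tilde{\mathcal O}(\sqrt\kappa)$. One algorithm attains both bounds. It improves all three query counts and the curvature tolerance of [1]. When a Hessian costs $\bar d$ gradients, it improves the total cost of [5,6] by a factor $\bar d^{2/3}$.

The algorithm is randomized and uses the problem constants. Our analysis concerns query counts in exact arithmetic, and we report no experiments. Hessian budgets below order $\kappa^{3/2}\rho\Delta/(\ell\epsilon)$ are not covered, because the stored Hessian then no longer guarantees that (2.2) contracts.
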